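# Sparse Tensor Product Quadrature on Random Cantor Sets and the Optimal Cost of Simulation-Based Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider econometric models whose conditional mean is a Hölder continuous function of an integral without closed form. Up to logarithmic factors, we determine the smallest error with which any method can estimate the parameter from $N$ observations and $B$ evaluations of the integrand. For a Lipschitz linking function and mixed Sobolev regularities $r_1<r_2$ in the covariates and the latent variables, about $N^{1/(2r_1+1)}$ evaluations in total are necessary and sufficient to match exact Maximum Likelihood. If data are abundant, the error decays like $B^{-r_2-1/2}$, although the double integral behind the objective function cannot be computed with an order above $r_1+1/2$. The optimal method is a sparse tensor product quadrature whose outer nodes are drawn from a random Cantor set. We also prove that evenly spread outer nodes lose a polynomial factor, however the data are used.

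## 1. Introduction

Many econometric models describe an outcome $y$ given covariates $z$ by

$$
\mathbb E[y\mid z]=P(z|\theta_0),\qquad P(z|\theta)=F\Big(z,\theta,\int_{\Omega_2}\varphi(z,u|\theta)\,du\Big). \tag{1.1}
$$

In Mixed Logit and Probit models, $P$ is the vector of choice probabilities and the linking function $F$ is the identity. A nonlinear $F$ arises, for example, when decisions depend on an expected payoff. Estimating $\theta_0$ consumes $N$ observations and $B$ evaluations of $\varphi$. We ask what accuracy these two resources can buy.

The classical answers concern particular estimators with $R$ nodes per observation. Simulated moments inflate the variance by a factor of up to $1+1/R$ [18]. Simulated likelihood requires $R/\sqrt N\to\infty$ [16], and better inner rules allow $R$ to grow more slowly [11]. Variance reduction can give efficiency with bounded $R$ [5, 6]. Recent stochastic gradient methods have a computational variance of order $1/B$ [17, 19], or run until it is negligible [7]. All these methods use at least of order $N$ evaluations to become efficient. Emulators [14] and nested kernel quadrature [4] also exploit regularity in $z$, but this work does not determine the least possible cost of estimation.

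Our starting point is the paper of Gilch, Griebel and Oettershagen [8]. They treat the objective function of a Generalized Method of Moments (GMM) or Maximum Likelihood estimator as a double integral. From rules of orders $s_1,s_2$ and an $\alpha$-Hölder link with additional Sobolev regularity, they obtain a sparse tensor product (STP) rule of order $\min\{s_1,\alpha s_2\}$. They note that observed outer nodes limit this order to $1/2$, and they ask whether optimally weighted observations can improve estimation.

We solve the underlying problem by optimizing over all estimators and all choices of nodes. For their space $H^{r_1}_{\rm mix}\otimes H^{r_2}_{\rm mix}$ and links that are only $\alpha$-Hölder, the minimal error satisfies, up to logarithms,

$$
e(N,B)^2\approx\frac1N\Big(1+\frac{N^{1/(2\alpha r_1+1)}}{B}\Big)+B^{-\alpha(2r_2+1)}. \tag{1.2}
$$

The bracket replaces the classical factor $1+1/R=1+N/B$. Moreover, the weaker of the two orders no longer limits convergence. For $\alpha=1$, $r_1=1$ and $r_2=3$, the STP rule of [8] has order $1$, and no randomized quadrature exceeds order $3/2$. Yet the parameter can be estimated with order $7/2$ for $B\le N^{1/9}$. We prove a corresponding result for isotropic spaces without tensor product structure.

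The construction rests on the fact that (1.1) holds for every $z$, so that we may choose the outer measure. A thin support lets many outer nodes share their inner evaluations. A widely spread support averages out the noise in the data. A random Cantor set of suitable dimension meets both needs.

Several tools are borrowed. Combining interpolation with Monte Carlo goes back to Bakhvalov [1], as does the last term of (1.2) for $\alpha=1$. Its multilevel form is due to Heinrich [13]; see also [9]. Our random measures are multiplicative cascades [15], and their variance formula resembles Owen's for scrambled nets [21]. The data step combines optimal weights [20] with the plug-in idea of [2]. Matching a model to a nonparametric fit is familiar from computer model calibration [22].

Section 2 states the main theorem. Section 3 develops the quadrature, and Section 4 turns it into estimators. Section 5 proves the lower bounds, and Section 6 concludes.

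## 2. Setup

Let $\Omega_i=[0,1)^{d_i}$ with $d_i\ge1$, let $d=d_1+d_2$ and $\Theta=[-1,1]^q$, and write $\mathcal I_2f(z)=\int_{\Omega_2}f(z,u)\,du$. We split level vectors as $l=(l',l'')\in\mathbb R_+^{d_1}\times\mathbb R_+^{d_2}$. For levels and multi-indices, $|\cdot|$ is the sum of the entries. Otherwise it is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm.

Let $A\subset\mathbb N_0^d$ be finite and downward closed, and let it contain the unit vectors. The Sobolev space $H^A$ has the norm $\|f\|_A^2=\sum_{a\in A}\|\partial^af\|^2$. We assume one of the following:

* **(T)** $A=A_1\times A_2$. This covers tensor products of mixed or isotropic Sobolev spaces on $\Omega_1$ and $\Omega_2$.
* **(I)** Membership of $(a',a'')$ in $A$ depends on $a'$ only through $|a'|$. This covers $H^r(\Omega_1\times\Omega_2)$.

Put

$$
\psi(l)=\max_{a\in A}a\cdot l,\qquad \chi(l)=\alpha\Big(\psi(l)+\frac{|l''|}2\Big),\qquad \gamma=\min_{|l|=1}\Big(\chi(l)+\frac{|l'|}2\Big).
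$$

Let $s_1=\min_{|l'|=1}\psi(l',0)$ and $s_2=\min_{|l''|=1}\psi(0,l'')$ be the orders on the two domains. They equal $r_i$ for $H^{r_i}_{\rm mix}$ and $r_i/d_i$ for $H^{r_i}$. Set

$$
\gamma_1=\alpha s_1+\tfrac12,\qquad\gamma_2=\alpha\big(s_2+\tfrac12\big).
$$

Then $\gamma\le\min\{\gamma_1,\gamma_2\}$, with equality under (T). For $H^r(\Omega_1\times\Omega_2)$ and $\alpha=1$ we have $\gamma=r/d+1/2$. We will often use

$$
\psi(l)\ge\max_il_i,\qquad\chi(l)\ge\gamma_2|l''|,\qquad2\chi(l)-|l''|\ge(2\gamma-1)|l|. \tag{2.1}
$$

In particular, $\gamma=\gamma_2$ if $\gamma_2\le1/2$, and $\gamma\ge1/2$ otherwise.

The data $(y_n,z_n)\in[0,1]^J\times\Omega_1$, $n\le N$, are i.i.d. and satisfy (1.1) with $\theta_0\in\Theta$. We write $P_\theta=P(\cdot|\theta)$. Fix $0<\alpha\le1$, $J\ge2$, $p\ge q$ and a sufficiently large constant $K$. All functions are measurable, and we assume:

* **(A1)** $F:\Omega_1\times\Theta\times\mathbb R^J\to[0,1]^J$ satisfies $|F(z,\theta,x)-F(z,\theta',x')|\le K(|\theta-\theta'|+|x-x'|)^\alpha$.
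* **(A2)** $\|\varphi(\cdot,\cdot|\theta)\|_A\le K$ for all $\theta$.
* **(A3)** Instruments $W:\Omega_1\to\mathbb R^{p\times J}$ with $|W|\le K$ identify the parameter, in the sense that
$$
\Big|\int W(P_\theta-P_{\theta'})\,dz\Big|\ge K^{-1}|\theta-\theta'|,\qquad\|P_\theta-P_{\theta'}\|\le K|\theta-\theta'|.
$$
* **(A4)** The law $\nu$ of $z$ has a density $\rho$ with $K^{-1}\le\rho\le K$.

An *estimator with budget $B$* knows $F$, $W$ and the data. It may evaluate $\varphi$ at $B$ points $(z,u,\theta)$, chosen adaptively and at random. Thus $B$ includes the search over $\theta$. The density $\rho$ is unknown if $\alpha s_1>1/2$, which always holds for Lipschitz links on mixed spaces. For $\alpha s_1\le1/2$ we assume that it is known.

Let $e(N,B)$ be the infimum over these estimators of the supremum of $\mathbb E|\hat\theta-\theta_0|$ over all models satisfying (A1)–(A4).

Constants $C,c>0$ depend only on $A,\alpha,J,p,q,K$ and the dimensions. We write $X\lesssim Y$ for $X\le C(\log N)^CY$.

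**Theorem 2.1 (Minimal estimation error).** *Let $B^*=N^{1/\max\{2\gamma,1\}}$ and*

$$
\varepsilon(N,B)=\max\Big\{N^{-1/2},\ \Big(\frac{B^*}{NB}\Big)^{1/2},\ B^{-\gamma_2}\Big\}.
$$

*For all $N\ge3$ and $B\ge1$,*

$$
c\,(\log N)^{-(1-\alpha)/2}\,\varepsilon(N,B)\le e(N,B)\lesssim\varepsilon(N,B).
$$

If $\gamma=\gamma_2$, the middle term never exceeds the larger of the other two. Hence the theorem contains (1.2).

## 3. Sparse Tensor Product Quadrature

In this section we approximate $\int\Phi(z,\mathcal I_2f(z))\,d\pi(z)$ for a probability measure $\pi$ on $\Omega_1$. We assume $\|f\|_A\le K$, $|\Phi|\le C$ and $|\Phi(z,x)-\Phi(z,x')|\le C|x-x'|^\alpha$.

A *box of level $l$* is a product of half-open dyadic intervals of lengths $2^{-l_i}$. Let $r$ be the largest entry occurring in $A$. Let $\Pi^i_k$ be the orthogonal projection, in the $i$-th variable, onto piecewise polynomials of degree less than $r$ on the intervals of level $k$. Put $R_l=\prod_{i:\,l_i\ge1}(1-\Pi^i_{l_i-1})$. The univariate bound $\|(1-\Pi_k)g\|\le C2^{-ak}\|g^{(a)}\|$, $0\le a\le r$, applied in each variable, gives

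$$
\|R_lf\|\le C2^{-\psi(l)}. \tag{3.1}
$$

Draw $\omega$ uniformly from $[0,1)^d$. Let $U_k^i$ be interpolation by the same piecewise polynomials at the points $2^{-k}(n+\omega_i)/r$, $0\le n<r2^k$. With $U^i_{-1}=0$, set

$$
U_l=\prod_iU^i_{l_i},\qquad\Delta_l=\prod_i\big(U^i_{l_i}-U^i_{l_i-1}\big).
$$

The Lagrange polynomials are uniformly bounded, so $\|U_lg\|^2\le C2^{-|l|}\sum_x|g(x)|^2$, where $x$ runs over the nodes. Averaging over $\omega$ yields $\mathbb E\|U_lg\|^2\le C\|g\|^2$. Since $U_l$ reproduces piecewise polynomials, we have $\Delta_l=\Delta_lR_l$, and $U_{(k,\dots,k)}f\to f$ in mean square. Therefore

$$
\mathbb E\|\Delta_lf\|^2\le C4^{-\psi(l)},\qquad f=\sum_{l\in\mathbb N_0^d}\Delta_lf. \tag{3.2}
$$

On a box of level $l$, the function $\Delta_lf$ depends on at most $(2r)^d$ values of $f$.

The inner approximation of level $t$ is

$$
g_t=\sum_{\psi(l)\le t}Q^2_{l,t}\,\Delta_lf .
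$$

Here $Q^2_{l,t}=\mathcal I_2$ if $2^{|l''|}\le4^{t-\psi(l)}$. Otherwise $Q^2_{l,t}$ is the Monte Carlo rule with $\lceil4^{t-\psi(l)}\rceil$ independent uniform nodes in $\Omega_2$, which are the same for all $z$.

Fix $0\le T\le\log_2N$. Put $\Phi_t(z)=\Phi(z,g_t(z))$, $\Phi_{-1}=0$ and $n_t=\lceil4^{T-\alpha t}\rceil$. With independent draws $Z_{t,i}$ from $\pi$, the STP rule is

$$
Q_{\pi,T}(\Phi,f)=\sum_{t=0}^{\lfloor T/\alpha\rfloor}\frac1{n_t}\sum_{i=1}^{n_t}(\Phi_t-\Phi_{t-1})(Z_{t,i}).
$$

Outer nodes in a common box share their values of $f$. The size of the rule therefore depends on the geometry of $\pi$.

**Theorem 3.1 (Size of the rule).** *Let $\pi$ be concentrated on at most $2^{\beta(j)}$ boxes of each level $j\in\mathbb N_0^{d_1}$, and let $L\ge T/\gamma_2$. If $\gamma_2>1/2$, assume also that*

$$
2\chi(l)-|l''|\ge2T-L \tag{3.3}
$$

*for all $l\in\mathbb N_0^{d_1}\times\mathbb R_+^{d_2}$ with $\chi(l)\le T$ and $|l''|\le L<\beta(l')+|l''|$. Then $Q_{\pi,T}$ uses $\lesssim2^L$ values of $f$.*

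*Proof.* There are $\lesssim1$ pairs $(t,l)$. Each uses at most $C2^b\min\{n_t,2^{\beta(l')}\}$ values, where $b=\min\{|l''|,2t-2\psi(l)\}$.

Shrink $l''$ to a real vector with $|l''|=b$. This does not increase $\psi$, so afterwards $\chi(l)\le\alpha t\le T$. Up to a constant, the binary logarithm of the count is at most

$$
\min\big\{\beta(l')+|l''|,\ 2T-2\chi(l)+|l''|\big\}.
$$

By (2.1) we have $|l''|\le T/\gamma_2\le L$. If the first entry exceeds $L$, then (3.3) bounds the second by $L$. For $\gamma_2\le1/2$, inequality (3.3) is automatic, because

$$
2\chi(l)-|l''|\ge(2\gamma_2-1)|l''|\ge(2\gamma_2-1)L\ge2T-L.\qquad\square
$$

**Theorem 3.2 (Error bound).** *For $t\le\alpha^{-1}\log_2N$ we have $\mathbb E\|g_t-\mathcal I_2f\|^2\lesssim4^{-t}$. If $\pi$ is random, independent of the $g_t$, and satisfies $\mathbb E\pi\le K\,dz$, then*

$$
\mathbb E\Big|Q_{\pi,T}(\Phi,f)-\int\Phi(z,\mathcal I_2f(z))\,d\pi(z)\Big|^2\lesssim4^{-T}.
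$$

*Proof.* At most $(k+1)^d$ levels have $\psi(l)\le k$. By (3.2), the omitted levels thus contribute $\lesssim2^{-t}$ to the root mean square error of $g_t$. Each Monte Carlo term has mean square error at most $4^{\psi(l)-t}\,\mathbb E\|\Delta_lf\|^2\le C4^{-t}$. This proves the first claim.

Let $\Phi_\infty=\Phi(\cdot,\mathcal I_2f)$. Hölder continuity and Jensen's inequality give

$$
\mathbb E\int|\Phi_t-\Phi_\infty|^2d\pi\le C\big(\mathbb E\|g_t-\mathcal I_2f\|^2\big)^\alpha\lesssim4^{-\alpha t}.
$$

Given $\pi$ and the $g_t$, the rule has mean $\int\Phi_{\lfloor T/\alpha\rfloor}\,d\pi$. Its expected squared bias is therefore $\lesssim4^{-T}$. Its expected conditional variance is $\lesssim\sum_t4^{-\alpha t}/n_t\lesssim4^{-T}$. $\square$

**Corollary 3.3.** *For every $\pi$ as in Theorem 3.2, a root mean square error $\lesssim2^{-T}$ is reached with $\lesssim2^{T/\gamma}$ values of $f$.*

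*Proof.* Take $\beta(j)=|j|$ and $L=T/\gamma$. If $\gamma_2>1/2$ and $|l|>L$, then (2.1) gives $2\chi(l)-|l''|\ge(2\gamma-1)L=2T-L$. $\square$

To get beyond the order $\gamma$, we thin out the outer domain. Let $\beta:\mathbb N_0\to\mathbb N_0$ satisfy $\beta(0)=0$ and have increments in $\{0,1\}$, all but finitely many equal to $1$.

Start from $[0,1)$. At step $k$, each retained interval keeps both halves if $\beta(k)>\beta(k-1)$. Otherwise it keeps one half, selected by its own fair coin. Let $\pi$ be the uniform distribution on the product of $d_1$ independent sets of this kind. Then $\mathbb E\pi=dz$, and $\pi$ is concentrated on $2^{\beta(j)}$ boxes of level $j$, where $\beta(j)=\sum_i\beta(j_i)$.

Let $D_j$ be the orthogonal projection onto the tensor product Haar functions of level $j$. In one variable, level $0$ consists of the constants, and level $k\ge1$ of the Haar functions supported on intervals of level $k-1$.

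**Lemma 3.4 (Variance of the Cantor measure).** *For $h\in L^2(\Omega_1)$,*

$$
\mathbb E\Big|\int h\,d\pi\Big|^2\le2^{d_1}\sum_j2^{-\beta(j)}\|D_jh\|^2 .
$$

*Proof.* Let $d_1=1$, and let $I$ have level $k-1$. The integral of its normalized Haar function is zero if both halves are kept at step $k$. Otherwise it equals $\pm\pi(I)|I|^{-1/2}$, where $|I|$ is the length of $I$.

The sign is the coin of $I$, while $\pi(I)$ depends only on the coins of its strict ancestors. Hence these integrals are centered and uncorrelated. Since $\pi(I)\in\{0,2^{-\beta(k-1)}\}$ and $\mathbb E\pi(I)=|I|$, their second moments are at most $2^{1-\beta(k)}$.

For $d_1>1$ the moments multiply by independence. Finally, expand $h$ in the Haar basis. $\square$

From now on, let $m=(\log_2N)/(2\gamma_1)$. Note that $2^m\le B^*$.

**Theorem 3.5 (Optimal outer measure).** *Let $B\ge2$ and $2^{-T}=\varepsilon=\varepsilon(N,B)$. One can choose $\beta$ such that $Q_{\pi,T}$ uses $\lesssim B$ values of $f$ and*

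$$
2^{-\beta(j)}\le CN\varepsilon^2\,2^{-\min\{|j|,m\}}\qquad\text{for all }j. \tag{3.4}
$$

*Proof.* Let $L=\log_2B$. The definition of $\varepsilon$ gives

$$
2T-L\le(2\gamma_2-1)L,\qquad2T-L\le\log_2(N/B^*)\le(2\gamma_1-1)m. \tag{3.5}
$$

In particular $L\ge T/\gamma_2$. It remains to verify (3.4) and, for $\gamma_2>1/2$, condition (3.3).

*Case (T).* We use Cantor sets of dimension $\lambda=\min\{1,L/m\}$. That is, $\beta(k)=\lfloor\lambda k\rfloor$ for $k\le\lceil T/\alpha\rceil$, and all later increments are $1$. Then $\beta(j)\ge\lambda|j|-d_1$. This implies (3.4), because

$$
2^{(1-\lambda)m}=\max\{1,2^m/B\}\le N\varepsilon^2 .
$$

Let $l$ be as in (3.3), and put $x=|l''|/L\in[0,1]$. All entries of $l$ are at most $T/\alpha$, so $\lambda|l'|\ge\beta(l')>(1-x)L$. Hence $|l'|\ge(1-x)m$. Under (T) we have $\psi(l)\ge s_1|l'|+s_2|l''|$. Together with (3.5), this yields

$$
2\chi(l)-|l''|\ge(1-x)(2\gamma_1-1)m+x(2\gamma_2-1)L\ge2T-L .
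$$

*Case (I).* Put $m'=\log_2(N\varepsilon^2)\ge0$ and $\beta(k)=(k-\lceil m'/d_1\rceil)_+$. The set is now a single random cube. Inequality (3.4) follows from $\beta(j)\ge|j|-m'-d_1$.

Let $l$ be as in (3.3). Raise all entries of $l'$ to their maximum. This leaves $\chi(l)$ unchanged and does not decrease $\beta(l')$. Now $0\le L-|l''|<\beta(l')\le(|l'|-m')_+$, so $|l|>L+m'\ge\log_2B^*$. Since $\gamma\ge1/2$, (2.1) and (3.5) give

$$
2\chi(l)-|l''|\ge(2\gamma-1)\log_2B^*=\log_2(N/B^*)\ge2T-L.\qquad\square
$$

## 4. Estimation and Discrete Choice Models

Write $h_\theta=WP_\theta$. Section 3 approximates $\int h_\theta\,d\pi$, and we now need its counterpart from the data. The Cantor set may contain no observation at all, so a subsample average will not do.

Let $\mathcal P=\{F(\cdot,\theta,\mathcal I_2f):\theta\in\Theta,\ \|f\|_A\le K\}$. This class is known without evaluating $\varphi$.

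**Lemma 4.1 (Entropy).** *For $N^{-1}\le\delta\le1$, the class $\mathcal P$ has a $\delta$-net in $L^2$ whose cardinality has logarithm $\lesssim\delta^{-1/(\alpha s_1)}$. If $s_1>1/2$, the same holds in the supremum norm.*

*Proof.* The argument is classical, cf. [3]. By (A1), it suffices to cover the functions $g=\mathcal I_2f$ to accuracy $\eta=c\delta^{1/\alpha}$. Orthogonal projection and (3.1) give $g=\sum_jg^{(j)}$, with piecewise polynomials $g^{(j)}$ of level $j$ and $\|g^{(j)}\|\le C2^{-s_1|j|}$. Truncation in $L^2$ leaves a bounded set of dimension $\lesssim\eta^{-1/s_1}$. This proves the first claim.

If $s_1>1/2$, then $\|g^{(j)}\|_\infty\le C2^{-(s_1-1/2)|j|}$. We represent $g$ by this uniformly convergent series and drop the levels $|j|>C\log N$. Expand each remaining $g^{(j)}$ in Legendre polynomials on the boxes, scaled to supremum one. The squared coefficients sum to at most $C2^{(1-2s_1)|j|}$.

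Round them toward zero to multiples of $\eta'=\eta/(C\log N)^d$. On each level, at most

$$
C\min\{2^{|j|},\,2^{(1-2s_1)|j|}\eta'^{-2}\}\le C\eta'^{-1/s_1}
$$

of them stay nonzero. The position and value of each take $O(\log N)$ bits. $\square$

**Lemma 4.2 (Optimally weighted observations).** *Without evaluating $\varphi$, one can compute from the data a function $\hat h$ with the following property. If the measure $\pi$ of Theorem 3.5 is drawn independently, then*

$$
\mathbb E\Big|\int(\hat h-h_{\theta_0})\,d\pi\Big|^2\lesssim\varepsilon(N,B)^2 .
$$

*Proof. Fine levels.* For bounded responses and a finite class $\mathcal N$ of uniformly bounded functions, least squares has mean squared $L^2(\nu)$ error at most twice the best one in $\mathcal N$ plus $C(1+\log\#\mathcal N)/N$ [12, Theorem 7.1]. Apply this componentwise to the net of Lemma 4.1 with $\delta^2=2^m/N$, for which $\delta^{-1/(\alpha s_1)}=2^m$. By (A4), we obtain $\hat P$ with

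$$
\mathbb E\|W\hat P-h_{\theta_0}\|^2\lesssim2^m/N. \tag{4.1}
$$

*Coarse levels.* Let $\Psi(z)y$ be the vector of all $\mathbf 1_R(z)W(z)y$, where $R$ runs over the boxes of levels $|j|\le m$. Then $|\Psi(z)|\lesssim1$. We claim that there are weights $w_n$ with

$$
\mathbb E\Big|\sum_nw_n\Psi(z_n)y_n-\int\Psi P_{\theta_0}\,dz\Big|^2\lesssim\frac1N. \tag{4.2}
$$

If $\rho$ is known, take $w_n^\circ=1/(N\rho(z_n))$. Otherwise $\alpha s_1>1/2$, and we let $w\in[0,K/N]^N$ minimize the worst-case error

$$
\sup_{P\in\mathcal P}\Big|\sum_nw_n\Psi(z_n)P(z_n)-\int\Psi P\,dz\Big| .
$$

The vector $w^\circ$ is feasible, so it suffices to bound this supremum at $w^\circ$. There the expression is an average of independent centered vectors. By the bounded differences inequality, the largest of its increments over $n'$ fixed pairs with $\|P-P'\|_\infty\le\delta$ has root mean square $\lesssim\delta(\log(2n')/N)^{1/2}$.

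We chain through the nets of Lemma 4.1 for $\delta=1,\frac12,\dots$, down to $N^{-1/2}$. Each step contributes $\lesssim\delta^{1-1/(2\alpha s_1)}N^{-1/2}\le N^{-1/2}$. The coarsest net and the remainder also contribute $\lesssim N^{-1/2}$.

The weights depend only on the covariates. Hence the noise term $\sum_nw_n\Psi(z_n)(y_n-P_{\theta_0}(z_n))$ has mean square $\lesssim1/N$. This proves (4.2).

*Combination.* The function $D_jh$ is a linear function of the integrals of $h$ over the boxes of level $j$, and $\|D_jh\|^2\le2^{|j|}\sum_R|\int_Rh|^2$. So (4.2) gives estimates $\hat h_j$ in the range of $D_j$ with

$$
\mathbb E\|\hat h_j-D_jh_{\theta_0}\|^2\lesssim2^{|j|}/N,\qquad|j|\le m. \tag{4.3}
$$

Set $\hat h=\sum_{|j|\le m}\hat h_j+\sum_{|j|>m}D_j(W\hat P)$. Inserting (3.4), (4.1) and (4.3) into Lemma 3.4 proves the claim. $\square$

*Proof of the upper bound in Theorem 2.1.* Let $G(\theta)=\int(h_{\theta_0}-h_\theta)\,dz$ and $\Phi_\theta(z,x)=W(z)F(z,\theta,x)$. With independent measures $\pi_1,\dots,\pi_k$ from Theorem 3.5, define

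$$
\hat G(\theta)=\frac1k\sum_{i=1}^k\Big(\int\hat h\,d\pi_i-Q_{\pi_i,T}\big(\Phi_\theta,\varphi(\cdot,\cdot|\theta)\big)\Big).
$$

By Theorem 3.2 and Lemma 4.2, this differs from $k^{-1}\sum_i\int(h_{\theta_0}-h_\theta)\,d\pi_i$ by $\lesssim\varepsilon$ in root mean square. The latter average has mean $G(\theta)$. By Lemma 3.4 and (A3), its variance is at most $C|\theta-\theta_0|^2/k$.

Take $k$ to be a large constant. Then there is an $\eta$ with $\varepsilon\le\eta\lesssim\varepsilon$ such that, for each fixed $\theta$, with probability at least $3/4$,

$$
\frac{|\theta-\theta_0|}{2K}-\eta\le|\hat G(\theta)|\le2K^2|\theta-\theta_0|+\eta. \tag{4.4}
$$

The median of $C\log N$ independent copies of $|\hat G(\theta)|$ satisfies these bounds with probability at least $1-N^{-2}$.

Suppose that $\theta_0$ lies in a known ball of radius $R\ge16K\eta$. Cover its intersection with $\Theta$ by a net in $\Theta$ of mesh $R/(16K^3)$ with at most $C$ points. Select the point with the smallest median. By (4.4), its distance from $\theta_0$ is at most $R/4+4K\eta\le R/2$.

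Starting from $R=\sqrt q$, we reach $R<16K\eta$ in $O(\log N)$ stages. We use fresh observations and random numbers for every stage and repetition, so (4.4) applies to the adaptively selected nets. The total failure probability is $O(1/N)$, and the expected error is $\lesssim\varepsilon$.

This procedure uses $\lesssim N$ observations and $\lesssim B$ evaluations. We therefore run it with $N$ and $B$ divided by $C(\log N)^C$, which changes $\varepsilon$ only by a logarithmic factor. If the reduced sample size is below $3$ or the reduced budget is below $2$, then $1\lesssim\varepsilon$ and the claim is trivial. $\square$

We now turn to discrete choice, where $y$ is the unit vector of the chosen alternative. Here the statistical error can be attained with its exact constant. Unlike [8, 11], we need no positive lower bound on the choice probabilities.

**Theorem 4.3 (Efficient estimation).** *Assume in addition that $y$ is a unit coordinate vector and that $P(z|\theta)$ is a probability vector with first and second $\theta$-derivatives bounded by $K$. There is an estimator with budget $\lesssim N^{1/(2\gamma)}$ for which $\sqrt N(\hat\theta-\theta_0)$ is bounded in probability, uniformly over these models. For each model with $\theta_0$ in the interior of $\Theta$,*

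$$
\sqrt N(\hat\theta-\theta_0)=\mathcal F^{-1}\frac1{\sqrt N}\sum_{n,j}y_{n,j}\nabla_\theta\log P_j(z_n|\theta_0)+o_P(1)\ \Longrightarrow\ \mathcal N(0,\mathcal F^{-1}),
$$

*where $\mathcal F$ is the Fisher information of the exact model.*

*Proof.* We take one Newton step with approximately optimal instruments, in the spirit of [18]. Use $\lceil N/\log N\rceil$ observations and Theorem 2.1 to obtain $\bar\theta\in\Theta$ with $\mathbb E|\bar\theta-\theta_0|\lesssim N^{-1/2}$. Let $\mathbb E_n$ denote the average over the other $n$ observations.

Write $P$ and $\dot P$ for the probabilities and their Jacobian at $\theta_0$, and put

$$
V=\dot P^{\mathsf T}\operatorname{diag}\big(\max\{P_j,1/\log N\}\big)^{-1},\qquad\mathcal F_N=\int V\dot P\,d\nu .
$$

By (A3) and (A4), $\mathcal F_N\succeq\int\dot P^{\mathsf T}\dot P\,d\nu\succeq cI$.

Let $t=(\log_2N)/(2\gamma d)$. The whole function $g_t$ costs $\lesssim2^{dt}=N^{1/(2\gamma)}$ evaluations, and $F(\cdot,\theta,g_t)$ approximates $P_\theta$ with error $\lesssim2^{-\alpha t}$. Evaluate it at $\bar\theta$ and form difference quotients within $\Theta$ with step $2^{-\alpha t/2}$. Clipping these to $[-K,K]$ gives $\dot P_*$, and insertion into the formula for $V$ gives $V_*$. Both are $O(\log N)$ uniformly and independent of the remaining observations, and

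$$
\|\dot P_*-\dot P\|+\|V_*-V\|=O_P(N^{-c}).
$$

Consequently, $\hat{\mathcal F}=\mathbb E_nV_*\dot P_*$ and $\mathbb E_nV_*\dot P$ both equal $\mathcal F_N+O_P(N^{-c})$.

Apply Corollary 3.3 to the empirical measure of the remaining covariates, with $\Phi=V_*F(\cdot,\bar\theta,\cdot)/\log N$ and $2^{-T}=N^{-1/2}(\log N)^{-C}$. At cost $\lesssim N^{1/(2\gamma)}$, this gives $Z=\mathbb E_nV_*P_{\bar\theta}+o_P(N^{-1/2})$. Define

$$
\hat\theta=\bar\theta+\hat{\mathcal F}^{-1}(\mathbb E_nV_*y-Z).
$$

Taylor expansion yields

$$
\hat{\mathcal F}(\hat\theta-\theta_0)=\mathbb E_nV_*(y-P)+(\hat{\mathcal F}-\mathbb E_nV_*\dot P)(\bar\theta-\theta_0)+O(|\bar\theta-\theta_0|^2\log N)+o_P(N^{-1/2}).
$$

The second and third terms are $o_P(N^{-1/2})$. So is $\mathbb E_n(V_*-V)(y-P)$, by its conditional variance. Hence, uniformly over the models,

$$
\hat\theta-\theta_0=\mathcal F_N^{-1}\mathbb E_nV(y-P)+o_P(N^{-1/2}).
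$$

The covariance of $V(y-P)$ is at most $\int V\operatorname{diag}(P)V^{\mathsf T}d\nu\preceq\mathcal F_N$. This proves the first claim.

Let $\theta_0$ be interior. A small step in the direction $-\nabla P_j$, together with $P_j\ge0$, shows that $|\nabla P_j|^2\le C(\theta_0)P_j$. Thus $\mathcal F$ is finite, and $\nabla P_j=0$ wherever $P_j=0$. Since $\sum_j\nabla P_j=0$, dominated convergence shows that $\mathcal F_N\to\mathcal F$ and that $V(y-P)$ converges to the score in mean square. The omitted $o(N)$ observations contribute $o_P(1)$ to the normalized sum of scores. $\square$

## 5. Lower Bounds

In this section $\nu$ is uniform and known. The models below satisfy the assumptions of Theorem 4.3, and their integrands do not depend on $\theta$. The argument is a conditional version of the idea behind the van Trees inequality [10].

We use the $2^{|l|}$ periodic tensor product B-splines $b_k$ of degree $r$ and level $l$. They are nonnegative, sum to one and have integral $2^{-|l|}$. At most $n_0=(r+1)^d$ of them are nonzero at any point, and

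$$
\Big\|\sum_kv_kb_k\Big\|_A^2\le C4^{\psi(l)}2^{-|l|}\sum_kv_k^2. \tag{5.1}
$$

Put $\delta_l=2^{-\psi(l)-|l''|/2}(1+|l'|)^{1/2}$ and $\bar\delta=\sup_l\delta_l<\infty$.

**Lemma 5.1 (Hidden shifts).** *Let $k$ run over the B-splines of one or two levels, and let $l_k$ be the level of $b_k$. Let $\max_k\delta_{l_k}\le\delta\le\bar\delta$. Suppose that the covariates have the following property with probability at least $7/8$. For every set $X$ of points $(z,u)$ that the estimator may query, there is a vector $v$ with $\sum_kv_kb_k=1$ on $X$ and*

$$
\delta^{-2\alpha}+\delta^{2-2\alpha}\sum_k4^{\psi(l_k)}v_k^2+\sum_{n=1}^N\Big(\sum_kv_k\,\mathcal I_2b_k(z_n)\Big)^2\le\Gamma. \tag{5.2}
$$

*Then, for some model, $|\hat\theta-\theta_0|\ge c\Gamma^{-1/2}$ with probability at least $1/4$.*

*Proof. The models.* Let $c_0$ be a small constant and $\kappa=c_0\delta^{\alpha-1}$. Write $\zeta$ for the first coordinate of $z$, and $[\cdot]_\delta$ for clipping to $[-\delta,\delta]$. Define

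$$
F_1(z,\theta,x)=\frac12+\frac1{8q}\sum_{i=1}^q\theta_i\zeta^{i-1}+\kappa[x_1]_\delta,\qquad F_j=\frac{1-F_1}{J-1}\quad(j\ge2).
$$

Then $F_1\in[\frac14,\frac34]$. Condition (A1) holds because $\kappa\min\{s,2\delta\}\le2c_0s^\alpha$ for $s\ge0$. Condition (A3) holds with the moments $\zeta^{i-1}y_1$, $i\le q$.

Take independent $\xi_k\sim\mathcal N(0,1)$ and $\tau\sim\mathcal N(0,c_0^2\delta^2)$, and put

$$
f=c_0\sum_k2^{-\psi(l_k)}\xi_kb_k-\tau,\qquad\varphi=(f,0,\dots,0),\qquad\theta_0=(8q\kappa\tau,0,\dots,0).
$$

Call the draw *admissible* if $\|f\|_A\le1$, $\|\mathcal I_2f\|_\infty\le\delta$ and $\theta_0\in\Theta$.

By (5.1), $\mathbb E\|f\|_A^2\le Cc_0^2$. The contribution of level $l$ to $\mathcal I_2f(z)$ is a convex combination of $2^{|l'|}$ Gaussians with standard deviation $c_02^{-\psi(l)-|l''|/2}$. Hence $\mathbb E\|\mathcal I_2f\|_\infty\le Cc_0\delta$. Also $\mathbb E|\theta_0|\le Cc_0^2$. For small $c_0$, the draw is therefore admissible with probability at least $7/8$.

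For admissible draws, the first choice probability is

$$
p_\xi(z)=\frac12+\kappa c_0\sum_k2^{-\psi(l_k)}\xi_k\,\mathcal I_2b_k(z),
$$

which does not involve $\tau$. Fix a smooth $\sigma:\mathbb R\to[\frac18,\frac78]$ with bounded first and second derivatives that is the identity on $[\frac14,\frac34]$. For all draws, generate the data with first choice probability $\sigma(p_\xi)$ and the other alternatives equally likely. Stop the estimator if it would violate its query restrictions. These conventions change nothing for admissible draws.

*The posterior.* Fix the estimator's random numbers. Given the data, $(\tau,\xi)$ has a density proportional to $e^{-S}$, where

$$
S=\frac{\tau^2}{2c_0^2\delta^2}+\frac{|\xi|^2}2-\sum_n\Big(y_{n,1}\log\sigma(p_\xi(z_n))+(1-y_{n,1})\log\big(1-\sigma(p_\xi(z_n))\big)\Big).
$$

Each query returns a linear functional of $(\tau,\xi)$, selected by the data and the earlier answers. By induction, the final conditional law has density proportional to $e^{-S}$ on the affine subspace consistent with the answers.

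The direction $\dot\tau=1$, $\dot\xi_k=2^{\psi(l_k)}v_k/c_0$ leaves $f$ unchanged on $X$, so it is parallel to this subspace. Condition further on the line in this direction through $(\tau,\xi)$, and parametrize it by $\tau$. By (5.2), we have $S''\le\Lambda:=C\kappa^2\Gamma$ on this line. For every $\tau_1$,

$$
\int e^{-S}d\tau\ge e^{-S(\tau_1)}\int e^{-S'(\tau_1)s-\Lambda s^2/2}\,ds\ge e^{-S(\tau_1)}\sqrt{2\pi/\Lambda}.
$$

So an interval of length $\Lambda^{-1/2}$ has conditional probability less than $0.4$. The estimate $\hat\theta$ is fixed under the conditioning. With probability at least $1-0.4-\frac18-\frac18>\frac14$, the draw is therefore admissible and $|\hat\theta-\theta_0|\ge4q\kappa\Lambda^{-1/2}$. Averaging over the prior gives the required model. $\square$

We need one property of the covariates. If $2\chi(l)+|l'|\le\log_2N$, then with probability at least $7/8$,

$$
\sum_n\mathcal I_2b_k(z_n)\le CN2^{-|l|}\qquad\text{for all }b_k\text{ of level }l. \tag{5.3}
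$$

Indeed, after multiplication by $2^{|l''|}$ these are $2^{|l'|}$ sums of independent variables in $[0,1]$. Their mean is $N2^{-|l'|}\ge4^{\chi(l)}\ge c(1+|l'|)$. Chernoff's inequality and a union bound give (5.3).

**Theorem 5.2 (Lower bound for all estimators).** *For every estimator with budget $B$, there is a model for which, with probability at least $1/4$,*

$$
|\hat\theta-\theta_0|\ge c\max\Big\{N^{-1/2},\ \Big(\frac{B^*}{NB(\log N)^{1-\alpha}}\Big)^{1/2},\ B^{-\gamma_2}\Big\}.
$$

*Proof.* We apply Lemma 5.1 with a single level $l$ and $\delta=\delta_l$. The first two terms of (5.2) are then at most

$$
4^{\chi(l)}+(1+|l'|)^{1-\alpha}\,2^{2\chi(l)-|l''|}\sum_kv_k^2 .
$$

Let $Y$ be the set of indices $k$ for which $b_k$ is nonzero somewhere on $X$. Then $\#Y\le n_0B$.

*First term.* Take $l=0$ and $v=1$. This gives $\Gamma=CN$.

*Third term.* Rounding up a multiple of a minimizer in the definition of $s_2$ gives a level with

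$$
l'=0,\qquad2n_0B\le2^{|l|}\le CB,\qquad4^{\chi(l)}\le CB^{2\gamma_2}.
$$

Set $v=1$ on $Y$, $v=-1$ on equally many other indices, and $v=0$ elsewhere. The last sum in (5.2) vanishes, so $\Gamma=CB^{2\gamma_2}$.

*Second term.* If $\gamma<1/2$, it is smaller than the third. Otherwise, multiply a minimizer in the definition of $\gamma$ by $\log_2B^*$ and round down. The resulting level satisfies

$$
2^{-d}B^*\le2^{|l|}\le B^*,\qquad2\chi(l)+|l'|\le\log_2N,\qquad2^{2\chi(l)-|l''|}\le CN/B^* .
$$

If $2^{|l''|}>B$, then (2.1) gives $B^{2\gamma_2-1}\le CN/B^*$, and the third term again suffices.

If $2^{|l''|}\le B$, let $v$ be the indicator of $Y$. Since $0\le\sum_kv_k\mathcal I_2b_k\le1$, inequality (5.3) bounds the last sum in (5.2) by $CBN/B^*$. Hence we may take $\Gamma=C(\log N)^{1-\alpha}BN/B^*$. $\square$

This completes the proof of Theorem 2.1. It also shows that the budget in Theorem 4.3 is optimal up to logarithms: for $B=o(N^{1/(2\gamma)}(\log N)^{\alpha-1})$, no estimator is even uniformly $\sqrt N$-consistent. For $\alpha=1$, the link above is affine on the range used and can be absorbed into $\varphi$. The lower bounds then hold already for the identity link.

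Finally, we show that the outer nodes have to cluster.

**Theorem 5.3 (Evenly spread nodes are suboptimal).** *Let $\alpha=1$, let $H^A=H^{r_1}_{\rm mix}\otimes H^{r_2}_{\rm mix}$ with $r_1<r_2$, and let $B\le B^*=N^{1/(2r_1+1)}$. Suppose that every interval of length $1/B$ contains at most $M\ge1$ distinct values of the first covariate among the estimator's queries. Then, for some model and with probability at least $1/4$,*

$$
|\hat\theta-\theta_0|\ge c\,\Big(\frac{B^*}{NB}\Big)^{1/2}\Big(\frac{(B^*/B)^{r_1}}{M^{r_2}}\Big)^{1/(2r_2+1)} .
$$

*Proof.* We use Lemma 5.1 with $\delta=\bar\delta$ and with splines that depend only on the first coordinates of $z$ and $u$. In these coordinates the two levels are $(\lfloor\log_2B\rfloor,t)$ and $(\lfloor\log_2B^*\rfloor,0)$, where $t\ge1$ is chosen below.

Write the splines of the first level as $b_i(z)\tilde b_j(u)$. Call $i$ *heavy* if $b_i$ is nonzero at more than $2^t/(2r+2)$ queries. At most $CB2^{-t}$ indices are heavy. Let $h$ be the sum of the heavy $b_i$.

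For every other $i$, at most half of the products $b_i\tilde b_j$ are nonzero somewhere on $X$. Give these the coefficient $1$, and give equally many others with the same $i$ the coefficient $-1$. The resulting combination has at most $CB$ nonzero coefficients and a vanishing inner integral. It equals $1-h$ on $X$.

By the refinement relation for B-splines, $h$ is a combination of the splines of the second level with coefficients in $[0,1]$. Keep only the terms that are nonzero somewhere on $X$. Each of them meets a query in the support of a heavy $b_i$, so there are at most $CMB2^{-t}$ of them.

The two combinations add up to $1$ on $X$. Using (5.3) for the second level and $(B^*)^{2r_1}=N/B^*$, we obtain (5.2) with

$$
\Gamma=C\,\frac{NB}{B^*}\Big(M2^{-t}+(B/B^*)^{2r_1}4^{r_2t}\Big).
$$

Choosing $2^t$ of order $\big(M(B^*/B)^{2r_1}\big)^{1/(2r_2+1)}$ proves the claim. $\square$

For $(B^*)^{r_1/r_2}\le B\le B^*$, the first factor in this bound equals $\varepsilon(N,B)$. Initial segments of the Sobol and Halton sequences have $M=O(1)$, and random subsamples have $M=O(\log N)$ with high probability. They therefore lose a power of $B^*/B$, whatever weights or regression adjustments are applied.

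Up to logarithms, optimality in this range requires $M\ge(B^*/B)^{r_1/r_2}$. At its lower end, this is precisely the clustering of the Cantor set of dimension $r_1/r_2$ in Theorem 3.5.

## 6. Concluding remarks

We have determined the joint statistical and computational rate for models of the form (1.1). This answers the question on optimal weights raised in [8]. Weights cannot improve the statistical error $N^{-1/2}$. They do allow the data to be compared with the model under a different outer measure, for which the nested integral is much cheaper. With enough data, the order of convergence is then that of the inner integral alone.

The results count evaluations of $\varphi$. Arithmetic and evaluations of $F$ are free, and the minimizations in Lemma 4.2 are not claimed to be fast for general links. The constants depend on the dimensions, and the gain beyond the order $\gamma$ relies on the conditional restriction (1.1) being correct.

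The exact logarithmic factors remain open, as does the case of an unknown density with $\alpha s_1\le1/2$. Theorem 5.2 uses neither (T) nor (I), and we do not know whether it is sharp for every $A$.
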